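# Publishing Search Logs: When the Privacy Guarantees Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** A publisher of search logs can promise $\epsilon$-differential privacy, $(\epsilon,\delta)$-probabilistic differential privacy, or $(\epsilon,\delta)$-indistinguishability. Each guarantee is strictly stronger than the next, and the huge domain of search histories appears to keep them far apart.

In this paper we determine how small $\delta$ must be for every indistinguishable algorithm on $U$ users to be simulated under the stronger guarantees, with the same $\epsilon$ and over every domain. For differential privacy the threshold is $\delta=(1+e^{\epsilon/2})^{-2U}$, up to a factor $O(U)$. For probabilistic differential privacy the condition is exactly $\delta=o(U^{-4})$, and it becomes $\delta=o(U^{-4k})$ if all groups of $k$ users are to be protected at once.

We then allow $\epsilon$ to grow. Removing $\delta$ is impossible when $\ln(1/\delta)\le\epsilon U-1$ and $\epsilon U$ is large. Once $\ln(1/\delta)$ exceeds a constant multiple of $\epsilon U+\ln U$, it multiplies $\epsilon$ by $\Theta(1+U/\ln(1/\delta))$.

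## 1 Introduction

*Privacy is the power to selectively reveal oneself to the world.* — Eric Hughes.

*Million-to-one chances crop up nine times out of ten.* — Terry Pratchett.

A search engine that publishes statistics about its users must decide what to promise them. Götz, Machanavajjhala, Wang, Xiao and Gehrke [10] compared three formal promises. Differential privacy [6] bounds the likelihood ratio of every output between neighboring logs. Probabilistic differential privacy [15] requires the bound to hold with probability $1-\delta$, against all neighbors at once. Indistinguishability [4], now usually called approximate differential privacy, allows an additive error $\delta$ for each neighbor separately.

They proved two separations. Over a large domain, frequent items can be published under the second guarantee but not under the first. Moreover, an algorithm can satisfy the third guarantee although every one of its outputs is a breach under the second. The field has since settled largely on the third guarantee. This leaves the question of how much a publisher would lose by insisting on one of the others.

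The difficulty is already visible for Gaussian noise. Let histories lie in $\{0,1\}^d$, and add independent noise $g_l\sim N(0,\sigma^2)$ to each of the $d$ counts. For $\epsilon<1$ this is indistinguishable with $\sigma=\Theta(\sqrt{d\ln(1/\delta)}/\epsilon)$ [7]. Now replace an all-zero history by the indicator of $\{l:g_l>0\}$. The log-likelihood ratio is $\sum_{g_l>0}(g_l-\frac12)/\sigma^2$, which grows like $\sqrt d$. For large $d$, almost every output is a breach against some neighbor.

In this paper we show that such failures can be repaired, at a cost that depends on the number of users but not on the domain. We also show that our repairs need the right order of $\delta$. Table 1 lists the thresholds.

| Guarantee to be achieved | Threshold for $\delta$ |
|---|---|
| Probabilistic differential privacy, same $\epsilon$ | $U^{-4}$ |
| The same, for all groups of $k$ users | $U^{-4k}$ |
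| Differential privacy, some finite $\epsilon'$ | $e^{-\epsilon U}$ |
| Differential privacy, same $\epsilon$ | $(1+e^{\epsilon/2})^{-2U}$, up to a factor $O(U)$ |

*Table 1: The order of $\delta$ below which every $(\epsilon,\delta)$-indistinguishable algorithm can be simulated with vanishing error. Here $\epsilon$ and $k$ are fixed.*

In particular, for cryptographically small $\delta$, probabilistic differential privacy costs nothing in $\epsilon$ and a negligible amount in any bounded measure of utility.

Section 2 gives the definitions. Section 3 contains our negative results, and Section 4 describes and analyzes two algorithms. Section 5 combines them into our main results, Theorems 5–7. We end with the choice of parameters, related work, and other applications.

## 2 Preliminaries

### 2.1 Search Logs

A *search log* is a vector $S\in\mathcal D^U$, where $\mathcal D$ is a finite domain of histories. Let $d(S,T)$ be the number of users whose histories differ in $S$ and $T$. The logs are *neighbors* if $d(S,T)=1$.

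An algorithm $\mathcal A$ maps each log to a distribution on an arbitrary output space. We write $p_S$ for the density of $\mathcal A(S)$ with respect to a common dominating measure. We also write $x_+=\max(x,0)$.

### 2.2 Disclosure Limitations

**Definition 1** ([4, 6]). $\mathcal A$ is *$(\epsilon,\delta)$-indistinguishable* if $\int(p_S-e^\epsilon p_T)_+\le\delta$ for all neighbors $S,T$. It is *$\epsilon$-differentially private* if this holds with $\delta=0$.

Applying the definition along a path gives the usual bound for groups. If $d(S,T)\le j$, then

$$\int(p_S-e^{\epsilon j}p_T)_+\le\delta\,\frac{e^{\epsilon j}-1}{e^\epsilon-1}\le\frac{\delta e^{\epsilon j}}{\epsilon}.\tag{1}$$

**Definition 2.** $\mathcal A$ is *$(\epsilon,\delta)$-probabilistic differentially private for groups of size $k$* if every log $S$ has an *exceptional set* $\Omega_S$ such that $\Pr[\mathcal A(S)\in\Omega_S]\le\delta$ and

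$$e^{-\epsilon d(S,T)}p_T(O)\le p_S(O)\le e^{\epsilon d(S,T)}p_T(O)$$

for all $O\notin\Omega_S$ and all $T$ with $d(S,T)\le k$.

The case $k=1$ is the definition used in [10]. The exceptional set may not depend on $T$.

### 2.3 Utility Measure

To compare guarantees on all tasks at once, we ask one algorithm to reproduce the output of another.

**Definition 3.** $\mathcal B$ *$\Delta$-simulates* $\mathcal A$ if there is a randomized map $\phi$, independent of the log, such that $\phi(\mathcal B(S))$ and $\mathcal A(S)$ are within total variation distance $\Delta$ for every $S$.

An analyst who receives $\mathcal B(S)$ instead of $\mathcal A(S)$ then loses at most $\Delta$ in any expected utility with values in $[0,1]$.

**Definition 4** (price). Fix $U$, $\epsilon>0$ and $\delta\in(0,1]$. Consider all $(\epsilon,\delta)$-indistinguishable algorithms on $U$ users, over all finite domains and all output spaces.

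- $P_{\rm pure}(\epsilon')$ is the infimum of the $\Delta$ for which each of them is $\Delta$-simulated by an $\epsilon'$-differentially private algorithm.
- $P_k(\epsilon')$ is the same infimum when the simulator must be $(\epsilon',\Delta)$-probabilistic differentially private for groups of size $k$.

## 3 Negative Results

In this section we construct indistinguishable algorithms that are hard to simulate. The following lemma saves us from normalizing them.

**Lemma 1.** Suppose that each $p_T\ge0$ has total mass at most $1/2$, and that $\int(p_T-e^\epsilon p_{T'})_+\le\delta_1$ for all neighbors. Putting the missing mass on a dummy output gives an $(\epsilon,2\delta_1)$-indistinguishable algorithm.

*Proof.* Let $x,x'$ be the masses of $p_T,p_{T'}$. Then $x'-x\le(e^\epsilon-1)x+\delta_1$ and $x\le1-x'$. Hence $1-x\le e^\epsilon(1-x')+\delta_1$. ∎

### 3.1 The Cost of Keeping $\epsilon$

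**Theorem 1.**

(a) For each $\epsilon>0$ there is a $c>0$ such that, for all $\delta$ and all $1\le r\le U$,

$$P_{\rm pure}(\epsilon)\ge c\min\Big\{1,\binom Ur e^{\epsilon r/2}\sqrt\delta\Big\}.$$

(b) For each $k$ and $0<\epsilon\le\epsilon'<2\epsilon$ there is a $c>0$ such that, for all $\delta$ and all $U\ge2k$,

$$P_k(\epsilon')\ge c\min\{1,U^{2k}\sqrt\delta\}.$$

Both parts use one construction, with parameters $r$ and $G$. Part (a) takes $G=1$, and part (b) takes $G=r=2k$. Put $N=\binom Ur$ and $m=\lceil e^{\epsilon r}\rceil$, and let $M\ge5Nm$ be an integer.

**Histories.** Let $\Gamma$ be a tree with a center and $M$ *legs*. Each leg is a path of five further vertices, the last of which is its *tip*. For every set $J$ of $r$ users containing $i$, the history of user $i$ names a vertex of $\Gamma$, called the *claim* of $i$ on $J$. A log is *consistent* if any two claims on the same $J$ are at distance at most 1 in $\Gamma$.

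**Outputs.** A *marking* $\omega$ selects, for every $J$, one *positive* leg and $m$ other *negative* legs. A claim on $J$ is always compared with the legs selected for $J$. Let $\pi$ be the uniform distribution on markings. Given $\omega$, a consistent log is

- *high* if some claim is at a positive tip and no claim is on a negative leg;
- *low* if some claim is at a negative tip and no claim is on a positive leg.

In either case, a set $J$ with a claim at such a tip is a *witness*.

**Probabilities.** Define

$$f_\omega(T)=\big(r-d(T,\text{high logs})\big)_+,\qquad g_\omega(T)=\big(G-d(T,\text{low logs})\big)_+.$$

On input $T$ the algorithm outputs $\omega$ with probability

$$p_T(\omega)=\tfrac14\,\pi(\omega)\,e^{\epsilon(f_\omega(T)-g_\omega(T))},\tag{2}$$

and otherwise it outputs a dummy.

One user changes each of $f_\omega$ and $g_\omega$ by at most 1. Privacy can therefore fail between two neighbors only if both functions change, and this requires two rare marks in prescribed places. A simulator, in contrast, has to pay for one rare mark on any of the $N$ sets. This explains the product $N\sqrt\delta$. Appendix A gives the proof.

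### 3.2 The Cost of Removing $\delta$

Next we let the simulator use a larger $\epsilon'$. Write $L=\ln(1/\delta)$ and $\delta_0=(e^\epsilon-1)/(e^{\epsilon U}-1)$.

**Theorem 2.**

(a) If $\delta\ge\delta_0$, then $P_{\rm pure}(\epsilon')\ge1/2$ for every finite $\epsilon'$.

(b) If $50/U\le\epsilon\le1$ and $L\ge1$, then $P_{\rm pure}(\epsilon')\ge1/16$ for every $\epsilon'\le\frac{\epsilon}{24}\max\{1,U/L\}$.

Part (a) is a form of the known separation in [10], with release probabilities as in [3].

*Proof.* (a) Output each history held by exactly $j$ users with probability $h(j)=(e^{\epsilon j}-1)/(2(e^{\epsilon U}-1))$. Since $h$ is superadditive, the total mass is at most $1/2$. Since $h(j+1)=e^\epsilon h(j)+\delta_0/2$, Lemma 1 gives an $(\epsilon,\delta_0)$-indistinguishable algorithm.

If all users hold $x$, this algorithm outputs $x$ with probability $1/2$. An $\epsilon'$-differentially private algorithm does so with probability at most $e^{\epsilon'U}/|\mathcal D|$ on average over $x$. Now let $|\mathcal D|\to\infty$.

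(b) Put $t=\lfloor U/6\rfloor$, $r=\min\{\lceil L\rceil,2t+1\}$, $N=\binom Ur$ and $K=\lceil e^{\epsilon t}\rceil$. Each user names a value in $\{1,\dots,K\}$ for every $r$-set containing that user. A log is *unanimous* if the members of every $r$-set name the same value for it.

For each log $T$, fix a nearest unanimous log $\hat T$ and put $h(T)=(t-d(T,\hat T))_+$. Give the output $(J,y)$ probability $e^{\epsilon h(T)}/(4NK)$ if $y$ is the value of $J$ in $\hat T$, and $1/(4NK)$ otherwise. Each $J$ receives total mass at most $1/(2N)$.

Let $T,T'$ be neighbors, so that $|h(T)-h(T')|\le1$. If both values are zero, the probabilities coincide. Otherwise $\hat T$ and $\hat T'$ differ on a set $W$ of at most $2t$ users. They give the same value to every $J\not\subseteq W$, and for those $J$ the likelihood ratio is at most $e^\epsilon$. Lemma 1 thus gives indistinguishability with additive error $\binom{2t}r/N$. This error is at most $3^{-r}$, and it is zero if $r=2t+1$. In both cases it is at most $\delta$.

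On a unanimous log, the algorithm outputs a set together with its correct value with probability at least $1/8$. Now run any $\epsilon'$-differentially private algorithm on a uniformly random unanimous log. Changing the value of $J$ changes only $r$ histories. Conditioning on that value being $y$ therefore increases the probability of the output $(J,y)$ by a factor of at most $e^{r\epsilon'}$. Summing over $(J,y)$ bounds the success probability by $e^{r\epsilon'}/K$.

Finally, $r\le\min\{2L,U\}$ gives $r\epsilon'\le\epsilon U/12$, while $\epsilon t\ge\epsilon U/6-1$. Hence $e^{r\epsilon'}/K\le e^{1-\epsilon U/12}<1/16$. ∎

## 4 Achieving the Stronger Guarantees

Throughout this section $\mathcal A$ is $(\epsilon,\delta)$-indistinguishable. Our algorithms work in two phases. They first confine the likelihoods of each family of similar logs to a common interval, and then reconcile the intervals of different families.

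### 4.1 Likelihood Windows

**Lemma 2.** Let $(p_x)_{x\in F}$ be a finite family of probability densities with $\int(p_x-e^Ep_y)_+\le\rho$ for all $x,y$, where $E,\rho>0$. There is a function $\ell\ge0$ such that, for every $x\in F$,

$$\int\operatorname{dist}\big(p_x,[\ell,e^E\ell]\big)\le4\sqrt\rho.$$

*Proof.* If $\rho\ge1/16$, take $\ell=0$. Otherwise put $\theta=\sqrt\rho<1/4$. The integral in question is

$$C_x(\ell)=\int(\ell-p_x)_++\int(p_x-e^E\ell)_+,$$

which is convex in $\ell$.

Fix a distribution $\mu$ on $F$. Let $\ell(O)$ be the least $t$ with $\mu\{x:p_x(O)\le t\}\ge\theta$. Since $\mu\{x:p_x<\ell\}<\theta$, we have at every output

$$\mathbb E_x(\ell-p_x)_+\le\theta\ell\le\frac{\theta}{1-\theta}\,\mathbb E_xp_x.$$

Since $\mu\{y:p_y\le\ell\}\ge\theta$, we also have

$$(p_x-e^E\ell)_+\le\theta^{-1}\,\mathbb E_y(p_x-e^Ep_y)_+.$$

Integrating gives $\mathbb E_xC_x(\ell)\le\theta/(1-\theta)+\rho/\theta<3\sqrt\rho$.

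Consider the vectors in $\mathbb R^F$ that dominate $(C_x(\ell))_x$ for some integrable $\ell\ge0$. They form a convex, upward closed set. If this set missed the constant vector $4\sqrt\rho$, a separating hyperplane would give a $\mu$ with $\mathbb E_xC_x(\ell)\ge4\sqrt\rho$ for all $\ell$. We have just ruled that out. ∎

For a log $S$ and a nonempty set $J$ of users, apply Lemma 2 and (1) to the family of logs that agree with $S$ outside $J$. We obtain a *window*

$$I_{S,J}=[\ell_{S,J},\,e^{\epsilon|J|}\ell_{S,J}],$$

shared by all logs in that family, such that

$$\int\operatorname{dist}(p_S,I_{S,J})\le\eta_{|J|},\qquad\text{where }\ \eta_j=4e^{\epsilon j/2}\sqrt{\delta/\epsilon}.\tag{3}$$

A log has only one window for each set of users, however many histories those users could have had. This is why the domain drops out of our bounds.

### 4.2 Differential Privacy

**Algorithm ENVELOPE**

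**Input:** A log $T$ and a fixed partition of the users into blocks of size at most $s$. Below, $J$ ranges over the nonempty unions of blocks, $\beta=\sum_J\eta_{|J|}$, and $c=(e^\epsilon+1)/(e^\epsilon-1)$.

1. For each log $S$, set $\tilde p_S=\min\{p_S,\ \min_J e^{\epsilon|J|}\ell_{S,J}\}$.
2. Set $w_T=\max_S e^{-\epsilon|J(S,T)|}\,\tilde p_S$, where $J(S,T)$ is the union of the blocks on which $S$ and $T$ differ.
3. Publish $O$ with density $w_T(O)/(1+c\beta)$. With the remaining probability publish FAIL.

**Theorem 3.** ENVELOPE is $s\epsilon$-differentially private, and it $\Delta$-simulates $\mathcal A$ with $\Delta=2\beta/(1-e^{-\epsilon})$.

*Proof.* Taking $S=T$ in Step 2 shows that $w_T\ge\tilde p_T$. For $S\ne T$ and $J=J(S,T)$, we have $e^{-\epsilon|J|}\tilde p_S\le\ell_{S,J}=\ell_{T,J}$. Thus

$$\min\{p_T,\min_Je^{\epsilon|J|}\ell_{T,J}\}\le w_T\le\max\{p_T,\max_J\ell_{T,J}\}.$$

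It follows that $|w_T-p_T|\le\sum_J\operatorname{dist}(p_T,I_{T,J})$. By (3), $\int|w_T-p_T|\le\beta$.

Changing one history in $T$ changes each $|J(S,T)|$ by at most $s$, so it changes $w_T$ by a factor of at most $e^{s\epsilon}$. The probability of FAIL always lies between $(c-1)\beta/(1+c\beta)$ and $(c+1)\beta/(1+c\beta)$. These two numbers have ratio $e^\epsilon$, which proves privacy.

The total variation distance from $\mathcal A(T)$ is $\int(p_T-w_T/(1+c\beta))_+\le(1+c)\beta=\Delta$. ∎

### 4.3 Probabilistic Differential Privacy

When $\delta$ is only polynomially small, we can afford windows only for small sets of users. We give up the rare outputs that fall well outside these windows and protect the others.

**Algorithm CLIP**

**Input:** A log $T$, a group size $k$, and a slack $\gamma\in(0,1]$. Put $a=\epsilon+2\gamma$ and $\beta=\sum_{j=1}^{2k}\binom Uj\eta_j$.

1. Call a log $S$ *regular at $O$* if, for all $J$ with $1\le|J|\le2k$,
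$$e^{-\gamma}\ell_{S,J}(O)\le p_S(O)\le e^{\epsilon|J|+\gamma}\ell_{S,J}(O).$$
2. For each $S$ that is regular at $O$ and has $d(S,T)\le k$, form the interval
$$[e^{-a\,d(S,T)}p_S(O),\ e^{a\,d(S,T)}p_S(O)].$$
3. Let $w_T(O)$ be the point nearest to $p_T(O)$ in the intersection of these intervals. If there are no intervals, let $w_T(O)=p_T(O)$.
4. Publish $O$ with density $w_T(O)/(1+\beta)$. With the remaining probability publish FAIL.

**Theorem 4.** For every $\gamma\in(0,1]$:

(a) $P_k(\epsilon+2\gamma)\le5\beta/\gamma$, and CLIP achieves this bound.

(b) $P_k(\epsilon)\le5\beta/\gamma+(2/\epsilon+2ka)\sqrt\gamma$.

*Proof.* (a) Fix $O$. Suppose that two regular logs $S,S'$ differ exactly on a set $J$ of size $1\le j\le2k$. They share the window $I_{S,J}$, so

$$p_S\le e^{\epsilon j+2\gamma}p_{S'}\le e^{aj}p_{S'}.$$

By the triangle inequality, the intervals in Step 2 meet pairwise. Finitely many pairwise intersecting intervals have a common point, so Step 3 is well defined.

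If $S$ is regular, its own interval forces $w_S=p_S$. Therefore

$$e^{-a\,d(S,T)}w_S\le w_T\le e^{a\,d(S,T)}w_S\quad\text{whenever $S$ is regular and }d(S,T)\le k.\tag{4}$$

If a regular $S$ differs from $T$ exactly on $J\ne\emptyset$, then Step 1 shows that its interval in Step 2 contains $I_{T,J}$. The distance from a point to a nonempty intersection of intervals is the largest of its distances to those intervals. Hence $|w_T-p_T|\le\sum_{1\le|J|\le k}\operatorname{dist}(p_T,I_{T,J})$, and $\int|w_T-p_T|\le\beta$. Both the probability of FAIL and the total variation distance from $\mathcal A(T)$ are thus at most $2\beta$.

If $S$ is not regular at $O$, then $\operatorname{dist}(p_S,I_{S,J})\ge(1-e^{-\gamma})p_S\ge\gamma p_S/2$ for some $J$ with $|J|\le2k$. By (3), these outputs have probability at most $2\beta/\gamma$ under $\mathcal A(S)$, and at most $2\beta/\gamma+\beta$ under CLIP. Let $\Omega_S$ consist of these outputs and FAIL. Its probability is at most $5\beta/\gamma$, and (4) holds outside it.

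(b) We remove the slack by cutting the logarithmic scale into randomly shifted cells and compressing each cell. Put $W=\gamma^{-1/2}$ and $\lambda=2\gamma/a$. In Step 4, publish instead a pair $(O,u)$, where $u\in[0,1)$, with density

$$v_T(O,u)=\frac{w_T(O)}{1+\beta}\exp\Big(-\lambda W\operatorname{frac}\Big(u+\frac{\ln w_T(O)}W\Big)\Big).$$

Set $v_T=0$ where $w_T=0$, and give the remaining mass to FAIL. The exponential factor lies in $[1-\lambda W,1]$. The probability of FAIL therefore grows by at most $\lambda W\le2\sqrt\gamma/\epsilon$. So does the simulation error, when $\phi$ discards $u$.

Add to $\Omega_S$ the pairs for which $u+\ln w_S(O)/W$ is within $ka/W$ of an integer. These have probability at most $2ka\sqrt\gamma$.

Consider a pair outside $\Omega_S$ and a log $T$ with $d(S,T)\le k$. If $w_S=0$, then $w_T=0$ by (4). Otherwise (4) places $\ln w_S$ and $\ln w_T$ in the same cell, so

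$$|\ln v_T-\ln v_S|=(1-\lambda)\,|\ln w_T-\ln w_S|\le\frac\epsilon a\cdot a\,d(S,T)=\epsilon\,d(S,T).\qquad∎$$

## 5 Comparing the Three Guarantees

We now combine the two preceding sections. The first result locates the point at which $\delta$ stops adding power to $\epsilon$-differential privacy.

**Theorem 5** (differential privacy, same $\epsilon$). For each $\epsilon>0$ there are $c,C>0$ such that, for all $U$ and $\delta$,

$$c\min\Big\{1,\frac{(1+e^{\epsilon/2})^U\sqrt\delta}{\sqrt U}\Big\}\le P_{\rm pure}(\epsilon)\le C\,(1+e^{\epsilon/2})^U\sqrt\delta.$$

*Proof.* We have $\sum_{j=0}^U\binom Uje^{\epsilon j/2}=(1+e^{\epsilon/2})^U$. The upper bound is therefore Theorem 3 with blocks of size one. By Chebyshev's inequality for the binomial distribution, the largest term is an $\Omega(1/\sqrt U)$ fraction of this sum. Its index $r$ is at least 1. Apply Theorem 1(a) with this $r$. ∎

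**Theorem 6** (probabilistic differential privacy, same $\epsilon$). Fix $\epsilon>0$ and $k\ge1$. For $U\ge2k$, put $x=\min\{1,U^{2k}\sqrt\delta\}$. Then

$$\Omega(x)\le P_k(\epsilon)\le O(x^{1/3}),$$

and $P_k(\epsilon')=\Theta(x)$ for every fixed $\epsilon'\in(\epsilon,2\epsilon)$. In particular, $P_k(\epsilon)\to0$ if and only if $\delta=o(U^{-4k})$.

*Proof.* The lower bounds are Theorem 1(b). In Theorem 4 we have $\beta=O(U^{2k}\sqrt\delta)$. Prices never exceed 1, so we may assume $\beta\le1$. Take $\gamma=\min\{1,(\epsilon'-\epsilon)/2\}$ in part (a), and $\gamma=\beta^{2/3}$ in part (b). ∎

**Theorem 7** (differential privacy, optimal $\epsilon'$). Let $50/U\le\epsilon\le1$, and suppose that $L=\ln(1/\delta)\ge2\epsilon U+10\ln U$. Then

$$P_{\rm pure}\big(\epsilon\lceil6U/L\rceil\big)\le\delta^{1/8}\qquad\text{and}\qquad P_{\rm pure}\Big(\frac\epsilon{24}\max\{1,U/L\}\Big)\ge\frac1{16}.$$

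*Proof.* The second claim is Theorem 2(b). For the first, use at most $L/6+1$ blocks of size at most $\lceil6U/L\rceil$. They have at most $2e^{L/8}$ unions. The hypotheses give $\delta e^{\epsilon U}/\epsilon\le e^{-L/2}U^{-4}$, so every $\eta_j$ is at most $4e^{-L/4}U^{-2}$. Hence $\beta\le8e^{-L/8}U^{-2}$. The error in Theorem 3 is at most $4\beta/\epsilon\le\delta^{1/8}$. ∎

The third row of Table 1 follows in the same way. With a single block, Theorem 3 gives error $O(\sqrt{\delta e^{\epsilon U}})$ for fixed $\epsilon$, which matches the threshold in Theorem 2(a).

Götz et al. proved that probabilistic differential privacy implies indistinguishability with the same parameters [10, Proposition 1]. Theorem 6 supplies a converse for simulation.

**Corollary 1.** Fix $\epsilon$ and $k$. Every $(\epsilon,U^{-\omega(1)})$-indistinguishable algorithm is $U^{-\omega(1)}$-simulated by an algorithm that is $(\epsilon,U^{-\omega(1)})$-probabilistic differentially private for groups of size $k$.

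## 6 Choosing Parameters

The customary advice is to take $\delta$ well below $1/U$. By Theorem 6, this does not suffice for a publisher who wants to turn an arbitrary algorithm into one that is $\epsilon$-private with high probability. Such a publisher needs $\delta$ well below $U^{-4}$.

For the $500{,}000$ users in the experiments of [10], we have $U^{-4}=1.6\times10^{-23}$. With $\epsilon=1$, $\delta=2^{-128}$, $k=1$ and $\gamma=0.005$, we get $\beta<8\times10^{-8}$. Theorem 4(a) then yields $(1.01,10^{-4})$-probabilistic differential privacy for any algorithm over any domain.

These prices are worst-case. A direct analysis of a particular algorithm, such as the analysis of ZEALOUS in [10], can tolerate a much larger $\delta$.

## 7 Related Work

The closest work is that of Götz et al. [10], who analyze the publishing algorithm they developed independently of Korolova et al. [13]. Their example separating Definitions 1 and 2 concerns one fixed algorithm. It does not address whether a nearby algorithm satisfies the stronger definition.

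Kasiviswanathan and Smith [12] convert indistinguishability into a high-probability bound on the likelihood ratio for each pair of neighbors. Later treatments of probabilistic differential privacy often use this pairwise version [17, 18]. Passing from it to Definition 2 by a union bound costs a factor of $U(|\mathcal D|-1)$. Probabilistic differential privacy is not closed under post-processing (see [17]), which is why our lower bounds allow an arbitrary map $\phi$.

Lin et al. [14] remove $\delta$ by randomized post-processing. Their method increases $\epsilon$ and needs $\ln(1/\delta)$ to grow with the dimension or bit length of the output. It is efficient, whereas ours is not. Bun, Nelson and Stemmer [2] remove $\delta$ in the local model at a constant-factor loss in $\epsilon$. Steinke and Ullman [19] determine the dependence on $\delta$ for one-way marginals.

Several ingredients of our proofs are borrowed. Step 2 of ENVELOPE is McShane's extension [16] applied to log-likelihoods. Such envelopes have been used for privacy by Borgs et al. [1] and Fitzsimons [8]. Ghazi et al. [9] take union bounds over subsets of the users, and they repair likelihoods on average over independent data. Letting a release depend on the distance to a set of inputs follows Dwork and Lei [5]. The counting in Theorem 2 is a packing argument in the sense of [11].

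## 8 Beyond Search Logs

Our proofs use only that the input consists of one record per person. The upper bounds thus apply equally to census tables, purchase histories and trained models. They apply in particular to the Gaussian mechanism of Section 1 and to algorithms assembled by composition and post-processing. A designer can work with indistinguishability throughout and convert the finished algorithm once.

## 9 Conclusions

We determined when indistinguishability can be replaced by probabilistic or pure differential privacy without changing $\epsilon$. We also determined, up to constants, how much $\epsilon$ must grow to remove a larger $\delta$. None of the answers involves the size of the domain.

Some gaps remain. The bounds in Theorem 5 differ by a factor $\sqrt U$. At $\epsilon'=\epsilon$, Theorem 6 gives the exact threshold but not the exact rate. Our simulators need the output densities of $\mathcal A$ on all logs, and it would be useful to know when they can be made efficient.

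## Appendix A: Proof of Theorem 1

We use the construction of Section 3.1 and drop the subscript $\omega$ from $f$ and $g$.

If $J$ is a witness of a high log, all claims on $J$ are within distance 1 of the positive tip. A low log has no claim on that leg. The same holds with the roles exchanged, which gives the following fact.

$(*)$ *A high log and a low log differ at every member of every witness of either log.*

In particular, their distance is at least $r\ge G$. So $f-g=r$ on high logs, and $f-g=-G$ on low logs.

### A.1 The Algorithm Is Indistinguishable

**Total mass.** Fix $T$. Let $n_J(\lambda)$ count the members of $J$ whose claims on $J$ lie on leg $\lambda$. If $f(T)>0$, some high log is at distance $r-f(T)$ from $T$. A witness $J$ of that log then has $n_J(\lambda)\ge f(T)$ for its positive leg $\lambda$. Since $\sum_\lambda n_J(\lambda)\le r$ and $e^{\epsilon x}-1$ is superadditive,

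$$\mathbb E_\pi e^{\epsilon f(T)}\le1+\sum_J\frac1M\sum_\lambda\big(e^{\epsilon n_J(\lambda)}-1\big)\le1+\frac{Ne^{\epsilon r}}M\le2.$$

Thus (2) has total mass at most $1/2$.

**Neighbors.** Let $T,T'$ differ at user $i$. Let $B$ be the set of markings for which both $f$ and $g$ differ between $T$ and $T'$. Outside $B$ the likelihood ratio is at most $e^\epsilon$.

A *prescription* names a set $J^+$ with a leg $\lambda^+$, and a set $J^-$ with a leg $\lambda^-$. A marking *obeys* it if $\lambda^+$ is positive for $J^+$ and $\lambda^-$ is negative for $J^-$. This has probability at most $m/(M(M-1))\le2m/M^2$. We cover $B$ by a bounded number of prescriptions that depend only on $T$ and $T'$.

*Case $G=1$.* On $B$, one of the two logs is low, say $T$. Then $f(T)=0$ and $f(T')=1$. So there is a high log $S$ with $d(T',S)=r-1$, $d(T,S)=r$ and $S_i=T'_i$. By $(*)$, the $r$ users at which $T$ and $S$ differ form a set $J\ni i$ that is the witness of both logs.

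The claims of $i$ on $J$ in $T$ and $T'$ are within distance 1 of different tips, so they are at least 8 apart. Any other $r$-set containing $i$ has a member outside $J$, at which the consistent logs $T$ and $S$ agree. The two claims of $i$ on such a set are therefore at most 2 apart.

Hence $T$ and $T'$ determine $J$ and both legs. Allowing either log to be the low one, two prescriptions cover $B$. Moreover, $f-g\le1$ on $B$ for both logs. Each of $p_T,p_{T'}$ therefore gives $B$ mass at most $e^\epsilon m/M^2$.

*Case $G=r$.* On $B$ there are a high log $S_1$, a low log $S_2$, and $T_1,T_2\in\{T,T'\}$ with $d(T_h,S_h)\le r-1$ for $h=1,2$.

In the *conflict graph* of a log, two users are adjacent if their claims on some common set are more than 1 apart. The users at which $T_h$ and $S_h$ differ form a vertex cover of the conflict graph of $T_h$. Choose a minimal vertex cover $C_h$ inside it. A graph has at most $2^{r-1}$ minimal vertex covers of size at most $r-1$, as one sees by branching on an uncovered edge. So there are at most $4^r$ possibilities for $(C_1,C_2)$.

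Every $r$-set $J$ has a member at which $T_h$ and $S_h$ agree. That member conflicts in $T_h$ with nobody outside $C_h$. Hence the claim in $T_h$ of any member of $J\setminus C_h$ is within distance 2 of every claim of $S_h$ on $J$.

Suppose that $J$ has a member outside $C_1\cup C_2\cup\{i\}$. That member has the same claim in $T_1$ and $T_2$, so the claims of $S_1$ and $S_2$ on $J$ are within distance 4 of each other. Such a $J$ is not a witness of either log, because a tip is at distance at least 5 from every vertex off its leg.

Both witnesses therefore lie inside $C_1\cup C_2\cup\{i\}$, which has at most $2r-1$ users. For each witness, the marked leg in question carries one of the at most $r+1$ claims that $T$ and $T'$ make on that set. The number of prescriptions needed is thus bounded in terms of $r$. Also, $f-g\le r$ everywhere.

**Conclusion.** By Lemma 1, the algorithm is $(\epsilon,\kappa m/M^2)$-indistinguishable. Here $\kappa=2e^\epsilon$ if $G=1$, and $\kappa$ depends only on $r$ and $\epsilon$ if $G=r$. We obtain $(\epsilon,\delta)$-indistinguishability by choosing

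$$M=\big\lceil\max\{5Nm,\sqrt{\kappa m/\delta}\}\big\rceil.\tag{5}$$

### A.2 The Algorithm Is Hard to Simulate

**A family of logs.** A *position* is a vertex or an edge of $\Gamma$. There are $Q=10M+1$ positions. A vector $z=(z_J)_J$ of positions defines a consistent log $S(z)$ as follows. If $z_J$ is a vertex, all members of $J$ claim it. If $z_J$ is an edge, the first $\lceil r/2\rceil$ members claim the endpoint nearer the center, and the rest claim the other endpoint.

Changing $z_J$ changes at most $r$ histories. Moving $z_J$ between an edge and one of its endpoints changes at most $\lceil r/2\rceil$ histories.

Fix $\omega$. A position is *special* for $J$ if it is the center, or one of the five vertices or five edges of a leg marked for $J$. There are $10(m+1)+1\le21m$ special positions.

A *line* is obtained by choosing a set $J$, fixing non-special positions for all other sets, and letting $z_J$ range over its special positions. Distinct lines are disjoint, since each of their vectors has exactly one special coordinate. As $Q\ge50Nm$, the number of lines is at least

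$$N(Q-21m)^{N-1}\ge NQ^{N-1}/2.$$

Each line contains a high log $H$, with $z_J$ at the positive tip. It also contains $m$ low logs $R$, with $z_J$ at the negative tips.

**What a simulator must satisfy.** Let $\mathcal B$ and $\phi$ $\Delta$-simulate our algorithm, and write $q_S(\omega)=\Pr[\phi(\mathcal B(S))=\omega]$. In part (a) we have $\epsilon'=\epsilon$, and group privacy gives

$$q_H(\omega)\le e^{r\epsilon'}q_R(\omega).$$

In part (b) we have $r=2k$. Put $b_S(\omega)=\Pr[\phi(\mathcal B(S))=\omega,\ \mathcal B(S)\in\Omega_S]$. We claim that

$$q_H(\omega)\le e^{r\epsilon'}q_R(\omega)+e^{3k\epsilon'}\sum_{z\in\text{line}}b_{S(z)}(\omega).\tag{6}$$

Move $z_J$ from the positive tip through the center to the tip of $R$. This gives logs $H=R_0,R_1,\dots,R_l=R$ on the line. Consecutive logs differ in at most $k$ histories, and any two differ in at most $2k$.

Fix an output $O$ of $\mathcal B$, and let $y_t$ be its density under $R_t$. If $O$ is exceptional for neither $R_0$ nor $R_t$, then $y_0\le e^{2k\epsilon'}y_t$, because some log is within distance $k$ of both. There are three cases.

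- If $O$ is exceptional for none of the logs, then $y_0\le e^{2k\epsilon'}y_l$.
- If $O$ is first exceptional at an index $t>0$, then $y_0\le e^{2k\epsilon'}y_{t-1}\le e^{3k\epsilon'}y_t$.
- If $O$ is exceptional for $R_0$, then $y_0$ is itself an exceptional term.

In every case,

$$y_0\le e^{2k\epsilon'}y_l+e^{3k\epsilon'}\sum_ty_t\,\mathbf 1[O\in\Omega_{R_t}].$$

Multiplying by $\Pr[\phi(O)=\omega]$ and integrating over $O$ proves (6).

**Summing over lines.** Let $\xi_S=|q_S(\omega)-p_S(\omega)|$. Average (6) over the $m$ low logs, and substitute $p_H=\pi(\omega)e^{\epsilon r}/4$ and $p_R=\pi(\omega)e^{-\epsilon G}/4$. Since $\max\{1,e^{r\epsilon'}/m\}\le e^{r(\epsilon'-\epsilon)}$, we get

$$\frac{\pi(\omega)}4\big(e^{\epsilon r}-e^{\epsilon'r-\epsilon G}\big)\le\sum_{z\in\text{line}}\Big(e^{r(\epsilon'-\epsilon)}\xi_{S(z)}+e^{3k\epsilon'}b_{S(z)}(\omega)\Big).$$

For each log $S$ we have $\sum_\omega\xi_S\le2\Delta$ and $\sum_\omega b_S(\omega)\le\Delta$. Sum over the disjoint lines, then over $\omega$, and divide by $Q^N$:

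$$\frac N{8Q}\big(e^{\epsilon r}-e^{\epsilon'r-\epsilon G}\big)\le\big(2e^{r(\epsilon'-\epsilon)}+e^{3k\epsilon'}\big)\Delta.\tag{7}$$

In part (a) the same derivation gives (7) without the term $e^{3k\epsilon'}$.

By (5) and $m\le2e^{\epsilon r}$, there is an absolute constant $c_0>0$ with

$$\frac{Ne^{\epsilon r}}Q\ge c_0\min\big\{1,Ne^{\epsilon r/2}\sqrt{\delta/\kappa}\big\}.\tag{8}$$

In part (a), inequality (7) reads $\Delta\ge(1-e^{-\epsilon})Ne^{\epsilon r}/(16Q)$. Since $\kappa=2e^\epsilon$, the claim follows from (8).

In part (b), the left side of (7) equals $(1-e^{-(2\epsilon-\epsilon')r})Ne^{\epsilon r}/(8Q)$. The first factor is a positive constant because $\epsilon'<2\epsilon$. The claim follows from (8) and $N\ge(U/2k)^{2k}$. ∎
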